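# Conditionally Optimal Approximation of the Densest k-Subgraph Problem in Scale-Invariant Hereditary Classes of Metric Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A class $\mathcal C$ of complete weighted graphs is *hereditary* if it is closed under isomorphism and induced subgraphs, and *scale-invariant* if it is closed under multiplying all weights by a positive number. The WEIGHTED DENSEST $k$-SUBGRAPH problem asks for $k$ vertices spanning the largest total weight. Under the $\beta$-triangle inequality, it is known to admit the ratio $\frac1{2\beta}$. In this paper, we treat every scale-invariant hereditary class $\mathcal C$ of metric graphs, with weights given up to an inverse-polynomial error. We define a number $\tau(\mathcal C)$ by a variational formula and give a randomized polynomial-time $(\tau(\mathcal C)-\epsilon)$-approximation algorithm for every fixed $\epsilon>0$. Assuming the randomized Almost-Exponential Time Hypothesis, the ratio $\tau(\mathcal C)+\epsilon$ is impossible. Moreover, we prove the same two statements for every class of nonnegatively weighted graphs, metric or not, defined by homogeneous linear inequalities. There the threshold is the supremum, over the defining inequalities, of the ratio between the coefficient sums of the two sides.**

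## I. INTRODUCTION

Facility location, the diversification of search results and the detection of communities all call for a small set of objects with a large sum of pairwise scores. The scores usually have structure. They may be distances in some normed space, or they may obey certain inequalities. We ask how this structure determines the achievable approximation ratio.

A *weighted graph* $G=(V,w)$ is a complete graph with nonnegative edge weights. It is *metric* if it satisfies the triangle inequality. We study the following problem, also known as max-sum dispersion.

WEIGHTED DENSEST $k$-SUBGRAPH PROBLEM (WD$k$S)
**Input:** A weighted graph $G=(V,w)$ and an integer $2\le k\le |V|$.
**Output:** A set $C$ of $k$ vertices for which the total weight $w(C)$ of the edges inside $C$ is as large as possible.

**Known results.** For metric graphs, Ravi *et al.* obtained the ratio $\frac14$ [22], and Hassin *et al.* improved it to $\frac12$ [18]. Chang *et al.* [12] studied the $\beta$-triangle inequality $w(u,v)\le\beta(w(u,x)+w(x,v))$. For every $\beta>\frac12$ they proved NP-hardness and the ratio $\frac1{2\beta}$ (see also [1]), and they asked whether this ratio can be improved. Conditional optimality was shown for $\beta=1$ in [2], [9] and for $\beta\ge1$ in [16]. Polynomial-time approximation schemes exist for distances of negative type [11] and for doubling metrics [10]. General metrics admit a quasi-polynomial-time scheme [2].

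The work [12] belongs to the study of *stability of approximation*, which follows the approximation ratio as the set of admissible instances changes. Each result above concerns a particular family of instances. In this paper, we give a general answer in two settings.

*Hereditary classes.* Let $\mathcal C$ be any scale-invariant hereditary class of metric graphs. Examples are the finite subsets of a given normed space, the metrics that embed in that space with a given distortion, and the Ptolemaic metrics. Since weights may be irrational, an instance of *$\mathcal C$-WD$k$S* is an $n$-vertex graph with rational weights, each within $w_{\max}/n^3$ of the corresponding weight of one member of $\mathcal C$. Here $w_{\max}$ is the largest input weight. We define $\tau(\mathcal C)$ and achieve the ratio $\tau(\mathcal C)-\epsilon$ in randomized polynomial time. The algorithm depends on $\mathcal C$ only through one integer parameter.

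*Linear inequalities.* A graph satisfies the *linear inequality*
$$\sum_{1\le i<j\le h}\alpha_{ij}\,w(v_i,v_j)\ \le\sum_{1\le i<j\le h}\gamma_{ij}\,w(v_i,v_j)\tag{1}$$
if (1) holds for all distinct vertices $v_1,\dots,v_h$. We require $\alpha_{ij},\gamma_{ij}\ge0$, $\alpha_{ij}\gamma_{ij}=0$ and $0<\sum\alpha_{ij}\le\sum\gamma_{ij}$. Every homogeneous linear inequality has this form after cancellation, unless it is trivial or forces all weights to vanish. The *ratio* of (1) is $\sum\alpha_{ij}/\sum\gamma_{ij}$. For a nonempty family $\mathcal I$ of inequalities, let $\rho(\mathcal I)$ be the supremum of their ratios. On graphs satisfying $\mathcal I$ we achieve $\rho(\mathcal I)-\epsilon$ in randomized polynomial time. The $\beta$-triangle inequality has ratio $\frac1{2\beta}$.

Both $\tau(\mathcal C)$ and $\rho(\mathcal I)$ are optimal under the *randomized Almost-Exponential Time Hypothesis* (randomized Almost-ETH). It states that there is no $\gamma>0$ for which 3SAT on $n$ variables has a bounded-error algorithm running in time $O(2^{n^{1-\gamma}})$.

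A single algorithm that is conditionally optimal for a whole family of problems recalls Raghavendra's theorem on constraint satisfaction [21], but the methods here are different. Our main tool is a multi-scale form of dependent random choice [14]. The closest use of that method known to us is by Fox *et al.* [13], who find induced bipartite subgraphs in graphs without large dense parts. We also use exhaustive sampling [7], [17], multiplicative weights [6], the narrowing of a search by guessed vertices [8], and the combination of regularity and compactness from property testing [5].

In Section II, we define $\tau(\mathcal C)$ and prove the hardness results. In Section III, we construct the sampler used by both algorithms. Sections IV and V treat linear inequalities and hereditary classes, respectively. Section VI lists open questions.

We use the following notation. Let $n=|V|$, let $OPT$ be the optimal value, and put $w(v,v)=0$. For sets, $w(A,B)=\sum_{u\in A,v\in B}w(u,v)$. For measures, $w(z,z')=\sum_{u,v}z(u)z'(v)w(u,v)$, and functions of one vertex are likewise extended linearly. The uniform distribution on $A$ is $\mu_A$, so $w(\mu_A,\mu_A)=2w(A)/|A|^2$. Logarithms are binary.

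The parameter $\epsilon$ is small, and $O(\epsilon)$ hides an absolute constant. Exponents of polynomials may depend on all fixed parameters. We assume that $k$ exceeds any required constant, since otherwise enumeration solves the problem. Randomized algorithms must succeed with probability $\frac23$. Success probability $n^{-O(1)}$ is enough, because we can repeat and keep the heaviest set.

## II. HARDNESS OF APPROXIMATION

A *template* $\Theta$ consists of the following data.

1) A finite set $I$ of *types*, each either *free* or *bounded*. At least one type is free, and each bounded type $i$ has a capacity $c_i\in[0,1]$.
2) Symmetric $I\times I$ matrices with $0\le w^-\le a\le b\le w^+$ entrywise. We require $w^-_{ii}=w^+_{ii}$ for all $i$, and $a_{ij}=b_{ij}$ unless both $i$ and $j$ are free.

A *$\Theta$-graph* is obtained by giving each vertex of a finite set a type, and giving each edge between types $i,j$ one of the weights $w^-_{ij},w^+_{ij}$. All choices are allowed. We say that $\Theta$ *belongs to* $\mathcal C$ if every $\Theta$-graph is a limit of members of $\mathcal C$ on the same vertex set. Put
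$$\operatorname{val}(a)=\max\Big\{\sum_{i,j}a_{ij}z_iz_j:\ z\ge0,\ \sum_iz_i=1,\ z_i\le c_i\text{ for bounded }i\Big\},$$
and define $\operatorname{val}(b)$ in the same way. The *threshold* of $\mathcal C$ is
$$\tau(\mathcal C)=\inf\Big\{\frac{\operatorname{val}(a)}{\operatorname{val}(b)}:\ \Theta\text{ belongs to }\mathcal C,\ \operatorname{val}(b)>0\Big\},$$
with $\tau(\mathcal C)=1$ if there is no such template. Informally, $b$ describes a hidden solution and $a$ describes the background in which the class can hide it.

**Lemma 1** ([20, Theorem 1]). *Assume randomized Almost-ETH. Given an unweighted $N$-vertex graph $H$ and an integer $s$, no randomized polynomial-time algorithm distinguishes the following cases: $H$ has an $s$-clique, or every $s$-vertex subgraph of $H$ has edge density at most $2^{-\sqrt{\log N}}$.*

The result is stated in [20] for deterministic algorithms. Its reduction is deterministic, so it also gives the version above.

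**Theorem 1.** *Assume randomized Almost-ETH, and let $\epsilon>0$.*

*(a) If $\rho(\mathcal I)+\epsilon\le1$, then WD$k$S on graphs satisfying $\mathcal I$ has no randomized polynomial-time $(\rho(\mathcal I)+\epsilon)$-approximation algorithm.*

*(b) If $\tau(\mathcal C)+\epsilon\le1$, then $\mathcal C$-WD$k$S has no randomized polynomial-time $(\tau(\mathcal C)+\epsilon)$-approximation algorithm.*

*Proof.* Let $(H,s)$ be as in Lemma 1. We may assume that $s$ is large, and $o(1)$ refers to $s\to\infty$.

(a) We use the two-valued construction of [12], [16]. Choose a rational $\rho'\in[\rho(\mathcal I),\rho(\mathcal I)+\epsilon/2]$. Give weight $1$ to the edges of $H$ and weight $\rho'$ to its non-edges, and let $k=s$. Every inequality of $\mathcal I$ holds, because $\sum\alpha_{ij}\le\rho'\sum\gamma_{ij}$. The optimum is $\binom k2$ in the first case and at most $(\rho'+o(1))\binom k2$ in the second.

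(b) Fix a template belonging to $\mathcal C$ with $\operatorname{val}(a)<(\tau(\mathcal C)+\epsilon/2)\operatorname{val}(b)$. Put $k=sN$. For each free type, create $N$ vertices of that type *over* each vertex of $H$. For each bounded type $i$, create $\lfloor c_ik\rfloor$ vertices.

Choose each weight between types $i,j$ independently from $\{w^-_{ij},w^+_{ij}\}$. Its mean is $b_{ij}$ if the two ends lie over adjacent vertices of $H$, and $a_{ij}$ otherwise. The result is a $\Theta$-graph with $n=O(k^2)$ vertices. By Hoeffding's inequality and a union bound over at most $n^k$ sets, with probability $1-o(1)$ every $k$-set has weight within $k^{7/4}$ of its mean.

*Case 1: $H$ has an $s$-clique.* Let $z$ attain $\operatorname{val}(b)$. Take $\lfloor z_iN\rfloor$ vertices of each free type $i$ over each clique vertex, and $\lfloor z_ik\rfloor$ vertices of each bounded type $i$. Only $O(k^2/s)$ chosen pairs lie over a common vertex. Hence $2OPT/k^2\ge\operatorname{val}(b)-o(1)$.

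*Case 2: all $s$-vertex subgraphs are sparse.* Consider a $k$-set, and let it have $|I|Nt_v$ vertices over $v\in V(H)$. Then $t_v\in[0,1]$ and $\sum t_v\le s$. Put each $v$ into a set $R$ independently with probability $t_v$. By averaging, $R$ spans at most $o(1)(|R|^2+s^2)$ edges. Taking expectations gives $\sum_{uv\in E(H)}t_ut_v=o(s^2)$. So only $o(k^2)$ pairs of the $k$-set lie over edges of $H$, and $2OPT/k^2\le\operatorname{val}(a)+o(1)$.

The weight of a $(\tau(\mathcal C)+\epsilon)$-approximate solution therefore separates the cases.

It remains to handle irrational entries. Replace the capacities and the probabilities by sufficiently close fixed rationals, and draw the choices between $w^-$ and $w^+$ once. Then try all nonnegative values for the entries of $(w^-,w^+)$ that are multiples of $n^{-4}$ and lie in a sufficiently small fixed rational box around the true entries. Run the algorithm, within its time bound, on each of these polynomially many graphs. In Case 1, one of them is a valid instance and yields a heavy set. In Case 2, none of them contains a heavy set. □

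## III. SAMPLING COPIES OF AN UNKNOWN SOLUTION

Call $(G,k,T_0)$ *normalized* if $|T_0|\le k$, and $w(u,v)\le1$ and $w(u,T_0)\le k$ for all $u,v\notin T_0$. Let $OPT(T_0)$ be the largest weight of a $k$-set containing $T_0$. The first rounds of the greedy matching algorithm of [12], [18] lead to such an instance.

**Lemma 2.** *Fix an inequality (1) and $\epsilon>0$. There is a constant $K_0\ge1$ with the following property. For every $G$ satisfying (1), we can compute in polynomial time a set $T_0$ of size $3\lceil\epsilon k\rceil$ with $OPT(T_0)\ge(1-O(\epsilon))OPT$. Dividing the weights by any $\Lambda\ge K_0\,OPT/k^2$ makes $(G,k,T_0)$ normalized.*

*Proof.* Let $\rho$ be the ratio of (1), scale so that $\sum\gamma_{ij}=1$, and put $g=\lceil\epsilon k\rceil$. Choose $g$ disjoint edges greedily, heaviest first. Let $T_1$ be the set of their ends and $\lambda$ the weight of the last edge. All edges outside $T_1$ have weight at most $\lambda$.

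Fix a set $Z$ of $k-2g$ other vertices. Some $\alpha_{ij}$ is at least $\rho/h^2$. Place the ends $u,v$ of a chosen edge at positions $i,j$, and fill the other positions with random distinct vertices of $Z$. Since $\gamma_{ij}=0$, averaging (1) gives
$$\frac{\rho}{h^2}\,w(u,v)\le\frac{w(u,Z)+w(v,Z)}{|Z|}+\frac{w(Z)}{\binom{|Z|}2}.$$
Sum over the chosen edges and use $w(T_1\cup Z)\le OPT$. We get $\lambda=O\big(h^2OPT/(\rho\epsilon k^2)\big)$.

Let $T_2$ consist of the $g$ vertices $v\notin T_1$ with the largest $w(v,T_1)$, and let $T_0=T_1\cup T_2$. As $w(T_0)\le OPT$, every $v\notin T_0$ has $w(v,T_0)\le OPT/g+g\lambda$. This proves the claim about $\Lambda$.

Finally, insert $T_0$ into an optimal set and delete as many random vertices outside $T_0$ as necessary. Each edge is lost with probability $O(\epsilon)$. □

Since $w_{\max}\le OPT\le k^2w_{\max}$, we can guess $\Lambda$ between $K_0OPT/k^2$ and twice that value. After the division, $OPT\ge k^2/(2K_0)$, so a small additive error suffices.

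**Lemma 3** (pipage rounding, cf. [3]). *Let $f\in[0,1]^V$ have sum $k$, and suppose that $w\le1$ between its fractional coordinates. In polynomial time we can find a $k$-set $C$ with $w(C)\ge\frac12w(f,f)-\frac k2$.*

*Proof.* The function $\frac12w(f,f)+\frac12\sum_v f(v)^2$ is convex along any transfer of mass between two fractional coordinates. So one of the two can be made integral without decreasing it. Repeat until $f$ is integral. □

We now state the main tool. Let $x$ be a random tuple from a good solution, indexed by the vertices of a fixed graph $\Gamma$. We produce a tuple $y$ that imitates $x$ along the edges of $\Gamma$. Along independent sets of $\Gamma$, it consists of independent samples from known distributions, and these are spread out enough to be rounded.

**Theorem 2.** *Fix a graph $\Gamma$ on $[r]=\{1,\dots,r\}$, $r\ge2$, and $\eta>0$. There is a randomized polynomial-time procedure that, given a normalized instance, achieves the following with probability $n^{-O(1)}$. It returns a set $T\supseteq T_0$ for which some $S\subseteq V'=V\setminus T$ satisfies*
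$$|T|+|S|=k,\qquad w(T\cup S)\ge OPT(T_0)-\eta k^2.$$
*Unless $|S|\le\eta k$, it also returns a polynomial-time sampler. The sampler maps $x\in V'^{\,r}$ to a random $y\in V'^{\,r}$ and random distributions $\nu_1,\dots,\nu_r$ on $V'$. With $\ell(v)=w(v,T)/k$, the following hold.*

*(i) $|w(y_u,y_v)-w(x_u,x_v)|\le\eta$ for all edges $uv$ of $\Gamma$, and $|\ell(y_u)-\ell(x_u)|\le\eta$ for all $u$.*

*(ii) Fix $x$ and an independent set $U$ of $\Gamma$. Conditionally on $(\nu_u)_{u\in U}$, the vertices $y_u$, $u\in U$, are independent and have laws $\nu_u$.*

*(iii) If $x$ is uniform in $S^r$, then with probability at least $1-\eta$ the vertices $y_u$ are distinct and $\nu_u(v)\le\eta/k$ for all $u,v$.*

The proof needs two lemmas. We may assume that $1/\eta$ is an integer. Put $\chi=\eta/(3r)$, let $\delta\le\eta/(12r^2)$ be a power of two, and let $L_0$ be a power of two that is sufficiently large in terms of $r,\eta,\delta$. Fix $T\supseteq T_0$ with $|T|<k$, and note that $0\le\ell\le2$ on $V'$.

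Let $p$ be a strictly positive distribution on $V'$. The *level* $L(v)$ is the least $L\in\{1,2,4,\dots\}$ with $p(v)\ge2^{-L}/k$. A vertex of level $L\ge2$ thus has $p(v)<2^{-L/2}/k$.

The *pattern* of $x\in V'^{\,r}$ records all levels $L(x_u)$, all numbers $\lfloor\ell(x_u)/\eta\rfloor$, and the numbers $\lfloor w(x_u,x_v)/\eta\rfloor$ for the edges $uv$ of $\Gamma$. When working with a fixed pattern, we renumber the positions so that the levels satisfy $L_1\ge\dots\ge L_r$, breaking ties by the original order. Let $F_r$ be the indicator of the tuples with this pattern, and define $F_{r-1},\dots,F_0\ge0$ by
$$F_{j-1}(y_1,\dots,y_{j-1})^{L_j}=\sum_{v\in V'}p(v)\,F_j(y_1,\dots,y_{j-1},v)^{L_j}.\tag{2}$$
A tuple is *high* if all its levels are at least $L_0$. It is *thin* if its pattern has $F_0<2^{-r\delta}$.

**The sampler for $p$.** Given $x$, build a rooted tree with $r$ layers in which each node of layer $j<r$ has $L_j/L_{j+1}$ children. Layer $j$ then has $L_1/L_j$ nodes. A labeling of the nodes by $V'$ is *valid* if every root-to-leaf path has the pattern of $x$. Labeling all of layer $j$ by $x_j$ is valid.

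Draw the labels independently from $p$, conditioned on validity. For a node $e$, let $A_e$ be the set of labels for $e$ that keep the drawn labeling valid. Fix one root-to-leaf path $e_1,\dots,e_r$. Let $y_j$ be the label of $e_j$, and let $\nu_j$ be $p$ conditioned on $A_{e_j}$.

**Lemma 4.** *The sampler satisfies (i) and (ii). If $x$ is high and not thin, then with probability at least $1-\eta/3$ we have $\nu_u(v)\le\eta/k$ for all $u,v$.*

*Proof.* Property (i) holds because $y$ has the pattern of $x$.

Validity is a conjunction of constraints on single nodes and on ancestor–descendant pairs whose layers are adjacent in $\Gamma$. Consider a set of nodes with no constraint between any two of them. The labels outside this set determine its sets $A_e$. Given those labels, the labels inside the set are independent, with laws $p(\cdot\mid A_e)$. This proves (ii).

Before conditioning, fix the labels of the ancestors of a node in layer $j$. By (2) and induction from the leaves, all paths through this node have the right pattern with probability $F_{j-1}^{L_j}$. So a labeling is valid with probability $F_0^{L_1}\ge2^{-r\delta L_1}$.

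There are no constraints within a layer. Summing over the labelings of the other layers that have a valid extension, we obtain
$$\mathbb E\prod_{e\text{ in layer }j}\frac1{p(A_e)}\le\frac1{F_0^{L_1}}\le2^{r\delta L_1}.$$
By Jensen's inequality and the symmetry of the $L_1/L_j$ nodes of the layer,
$$\mathbb E\log\frac1{p(A_{e_j})}\le r\delta L_j.$$
By Markov's inequality, $p(A_{e_j})\ge2^{-L_j/4}$ for all $j$, except with probability $4r^2\delta\le\eta/3$. All vertices of $A_{e_j}$ have level $L_j$, so in that case $\nu_j(v)\le2^{-L_j/4}/k\le\eta/k$. □

Next we find a distribution $p$ for which few tuples of the unknown solution are both high and thin. The point is that the cost of guessing a vertex is proportional to the progress it yields, whatever its level.

**Lemma 5.** *There is a randomized polynomial-time procedure that outputs a distribution $p$ whose sampler runs in polynomial time. For every fixed $S\subseteq V'$ with $\eta k\le|S|\le k$, with probability $n^{-O(1)}$ at most an $\eta/3$ fraction of $S^r$ is both high and thin.*

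*Proof.* Call $p$ *good* if it has the last property, and write $\mu=\mu_S$. Consider a tuple $y$, renumbered according to its pattern. Call its $j$-th position *exposed* if $L_j\ge L_0$ and
$$F_j(y_1,\dots,y_j)>2^\delta F_{j-1}(y_1,\dots,y_{j-1}).$$
Since $F_r(y)=1$, every high thin tuple has an exposed position.

Fix a position $u$ in the original numbering. For $v\in V'$, let $X_v\subseteq V'^{\,r-1}$ consist of the tuples in which inserting $v$ at position $u$ makes that position exposed.

Fix $x'\in V'^{\,r-1}$ and a level $L\ge L_0$. Inserting a vertex of level $L$ into $x'$ produces one of at most $(2/\eta+1)^r$ patterns. Applying Markov's inequality to (2) for each pattern gives
$$p\{v:L(v)=L,\ x'\in X_v\}\le(2/\eta+1)^r2^{-\delta L}\le2^{-\delta L/2}.\tag{3}$$

The procedure maintains $p$ and a distribution $P$ on $V'^{\,r-1}$, both initially uniform. In a *move*, it chooses $u$ uniformly and computes
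$$Z=\{v:P(X_v)>2^{-\delta L(v)/4}\}.$$
All vertices of $Z$ have level at least $L_0$. Averaging (3) over $P$ shows that those of level $L$ have total $p$-mass at most $2^{-\delta L/4}$. The move then performs one of the following updates, each with probability $\frac12$, and renormalizes.

1) Multiply $p(v)$ by $2^{\delta L(v)/8}$ for all $v\in Z$.
2) Draw $v$ from $p$. If $v\notin Z$, multiply $P$ on $X_v$ by $2^{\delta L(v)/4}$.

Before renormalization, the total mass is at most $1+\sum_{L\ge L_0}2^{-\delta L/8}\le2$ in the first update. It is at most $2$ in the second update by the definition of $Z$.

Let $\Phi=\mathrm{KL}(\mu\|p)+\mathrm{KL}(\mu^{r-1}\|P)$, where $\mathrm{KL}$ is relative entropy. Always $\Phi\ge0$, and initially $\Phi\le r\log n$. Put $A=64/(\chi\delta)$. We claim that from any state, a good $p$ is reached within $\lfloor\Phi\rfloor$ moves with probability at least $2^{-A\Phi}$.

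We use induction on $\lfloor\Phi\rfloor$. If $p$ is good, there is nothing to prove. Otherwise some $u$ satisfies $\mathbb E_{v\sim\mu}\,\mu^{r-1}(X_v)\ge\chi$. There are two cases for this $u$. Both exhibit a move that decreases $\Phi$ by at least one, so neither occurs when $\Phi<1$.

*Case 1: $\mu(Z)\ge\chi/2$.* The first update decreases $\Phi$ by at least $\chi\delta L_0/16-1\ge1$. The success probability is at least $\frac1{2r}2^{-A(\Phi-1)}\ge2^{-A\Phi}$.

*Case 2: $\mu(Z)<\chi/2$.* At least $\chi|S|/4\ge\chi\eta k/4$ vertices $v\in S\setminus Z$ have $\mu^{r-1}(X_v)\ge\chi/4$. Each has $L(v)\ge L_0$. Drawing such a vertex in the second update decreases $\Phi$ by at least
$$\chi\delta L(v)/16-1\ge\chi\delta L(v)/32\ge1.$$
Summing over these vertices, the success probability is at least
$$\frac1{2r}\sum_v\frac{2^{-L(v)}}k\,2^{-A\Phi+2L(v)}\ge\frac{\chi\eta\,2^{L_0}}{8r}\,2^{-A\Phi}\ge2^{-A\Phi}.$$

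This proves the claim. The procedure stops after a uniformly random number of moves between $0$ and $\lceil r\log n\rceil$. Its output is therefore good with probability $n^{-O(1)}$.

A move at most halves any $p(v)$, so all levels are $O(\log n)$. All multipliers are integer powers of two, and $L_{j+1}$ divides $L_j$. Hence the quantities in (2) are rationals of polynomial length, and there are polynomially many of them. The sampler's tree has $O(\log n)$ nodes. It is labeled from the root down, using the probabilities $p(v)F_j^{L_j}/F_{j-1}^{L_j}$. □

The vertices of low level form a set of size $O(k)$. If the solution has many vertices in this set, we fix a batch of vertices by the hybrid method of [17]. This gives Algorithm 1, where $m=\lceil\chi\eta k\rceil\le\eta k$ and $t=\lceil(2^{L_0}/(\chi\eta^2))^2\rceil$.

**Algorithm 1** Construction of the set $T$ and the sampler

```
T := T0
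while k − |T| > ηk do
    Compute p on V \ T by Lemma 5;
    With probability 1/2, return T and the sampler for p;
    D := {v : L(v) < L0}; abort if |D| < m;
    Draw v1, ..., vt uniformly from V \ T;
    g'(v) := w(v,T) + (k − |T|)(w(v,v1) + ... + w(v,vt))/t;
    Add to T the set B of m vertices of D with the largest g';
end while
return T
```

*Proof of Theorem 2.* We maintain $S$ in the analysis, starting from an optimal completion of $T_0$. There are at most $k/m=O(1)$ iterations. It thus suffices that each iteration behaves as described below with probability $n^{-O(1)}$. Suppose that $p$ is good for the current $S$.

*Case 1: $\mu_S(D)>\chi$.* Then $|D\cap S|\ge m$, and we want the algorithm to continue. Let $g(v)=w(v,T\cup S)$. If the $v_i$ were uniform in $S$, we would have $\mathbb E|g'(v)-g(v)|\le k/\sqrt t$. Since $|D|\le2^{L_0}k$, some tuple satisfies
$$\sum_{v\in D}|g'(v)-g(v)|\le\eta mk.$$
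It is drawn with probability at least $n^{-t}$.

Choose an $m$-set $B^*$ with $B\cap S\subseteq B^*\subseteq D\cap S$, and replace $(T,S)$ by $(T\cup B,S\setminus B^*)$. The weight of $T\cup S$ changes by at least
$$\sum_{v\in B}g(v)-\sum_{v\in B^*}g(v)-m^2\ge-2\eta mk.$$
The total loss over all iterations is at most $2\eta k^2$.

*Case 2: $\mu_S(D)\le\chi$.* We want the algorithm to return. A uniform $x\in S^r$ is high and not thin, except with probability $2\eta/3$. By Lemma 4, all $\nu_u(v)\le\eta/k$, except with probability $\eta$. Conditioning on all labels other than $y_u$ gives $\Pr[y_u=y_{u'}]\le\mathbb E\max_v\nu_u(v)\le2\eta$ for $u'\ne u$.

Thus the theorem holds with $(r^2+2)\eta$ in place of $\eta$. Rescaling $\eta$ finishes the proof. □

## IV. A $(\rho-\epsilon)$-APPROXIMATION ALGORITHM FOR LINEAR INEQUALITIES

We first symmetrize the given inequality so that its right side involves almost all pairs.

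**Lemma 6.** *For every inequality (1) of ratio $\rho$ and every prime $q$, there is a graph $\Gamma$ on some set $[r]$ with two properties. More than $(1-1/q)r^2$ ordered pairs are non-edges. If $G$ satisfies (1) and $y_1,\dots,y_r$ are distinct, then the average of $w(y_u,y_v)$ over the non-edges is at least $\rho$ times its average over the edges.*

*Proof.* Equip $\mathbb F_q^{2h}$ with a symplectic form and a symplectic basis $e_1,f_1,\dots,e_h,f_h$. The vertices of $\Gamma$ are the $r=(q^{2h}-1)/(q-1)$ one-dimensional subspaces. Two distinct subspaces are adjacent if they are orthogonal. Each vertex has $q^{2h-1}>(1-1/q)r$ non-neighbors other than itself.

For $i\in[h]$, take the vector $e_i+\sum_{j<i:\ \alpha_{ji}=0}f_j$. These vectors are linearly independent, and those with indices $j<i$ are orthogonal exactly when $\alpha_{ji}>0$. Apply a uniformly random symplectic transformation to them. By Witt's theorem, each pair with $\alpha_{ji}>0$ becomes a uniform edge, and each pair with $\gamma_{ji}>0$ becomes a uniform non-edge. Averaging (1) over the corresponding vertices $y_u$ proves the claim. □

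**Theorem 3.** *For every linear inequality of ratio $\rho$ and every $\epsilon>0$, WD$k$S on graphs satisfying the inequality has a randomized polynomial-time $(\rho-\epsilon)$-approximation algorithm.*

*Proof.* Normalize by Lemma 2, and let $\eta=\epsilon/K_0$. Take $\Gamma$ from Lemma 6 with $q\ge1/\eta$, and suppose that the procedure of Theorem 2 succeeds. If $|S|\le\eta k$, any completion of $T$ has weight at least $OPT(T_0)-O(\eta)k^2$.

Otherwise draw $x$ uniformly from $V'^{\,r}$, and condition on the event $x\in S^r$, which has probability at least $n^{-r}$. Run the sampler and put $\nu=\frac1r\sum_u\nu_u$. Then
$$\begin{aligned}
\mathbb E\,w(\nu,\nu)&\ge\mathbb E\operatorname*{avg}_{\text{non-edges }uv}w(\nu_u,\nu_v)-\eta\\
&=\mathbb E\operatorname*{avg}_{\text{non-edges }uv}w(y_u,y_v)-\eta&&\text{(by (ii))}\\
&\ge\rho\,\mathbb E\operatorname*{avg}_{\text{edges }uv}w(y_u,y_v)-2\eta&&\text{(by Lemma 6 and (iii))}\\
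&\ge\rho\,w(\mu_S,\mu_S)-3\eta&&\text{(by (i)).}
\end{aligned}$$
Also $\mathbb E\,\ell(\nu)\ge\ell(\mu_S)-\eta$, by (i) and (ii).

Let $f=\mathbf 1_T+(k-|T|)\nu$. Define $\Psi=\frac12w(f,f)$ if $f\le1$, and $\Psi=w(T)$ otherwise. We have
$$\tfrac12w(f,f)-w(T)=k|S|\,\ell(\nu)+\tfrac12|S|^2w(\nu,\nu)\in[0,3k^2].$$
By (iii), $f\le1$ except with probability $\eta$. Therefore
$$\mathbb E\Psi\ge w(T)+w(T,S)+\rho\,w(S)-O(\eta)k^2\ge\rho\,OPT(T_0)-O(\eta)k^2.$$
Since $\Psi$ ranges over an interval of length $3k^2$, it is at least $\mathbb E\Psi-\eta k^2$ with probability at least $\eta/4$. Lemma 3, or any completion of $T$ when $f\not\le1$, gives a $k$-set of weight at least $\Psi-k/2$.

As $\eta k^2\le2\epsilon\,OPT$, the ratio is $\rho-O(\epsilon)$. Rescaling $\epsilon$ proves the theorem. □

Theorems 1(a) and 3 yield the following.

**Corollary 1.** *Under randomized Almost-ETH, the supremum of the ratios in $[0,1]$ achievable in randomized polynomial time on graphs satisfying $\mathcal I$ is $\rho(\mathcal I)$.*

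**Remark 1.** *The $\beta$-triangle inequality gives $\frac1{2\beta}$ for every $\beta>\frac12$. The $(2t+1)$-gonal inequality, $w(A)+w(B)\le w(A,B)$ for disjoint sets of sizes $t$ and $t+1$, gives $\frac t{t+1}$. In every class covered by Corollary 1, graphs with only two distinct weights are already the hardest instances.*

## V. A $(\tau(\mathcal C)-\epsilon)$-APPROXIMATION ALGORITHM FOR HEREDITARY CLASSES

We show that whenever the algorithm loses, the input contains approximate copies of all small $\Theta$-graphs of a template $\Theta$ that accounts for the loss.

Let $(\Omega,\omega)$ be a finite probability space. The *cut norm* of a symmetric function $R:\Omega^2\to[-1,1]$ is $\|R\|_\omega=\max_{A,B}|\int_{A\times B}R\,d\omega^2|$. It also bounds $|\int R(u,v)g(u)g'(v)\,d\omega^2|$ for $[0,1]$-valued functions $g,g'$. Put
$$C_4(R,\omega)=\int R(u_1,u_2)R(u_2,u_3)R(u_3,u_4)R(u_4,u_1)\,d\omega^4.$$
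We use four standard facts.

**(F1)** [19] $\|R\|_\omega^4\le C_4(R,\omega)\le4\|R\|_\omega$.

**(F2)** [15], [19] For every symmetric $w:\Omega^2\to[0,1]$ there is a partition into $2^{O(1/\theta^2)}$ parts such that $\|w-\bar w\|_\omega\le\theta$, where $\bar w$ averages $w$ over each pair of parts.

**(F3)** (Szemerédi's regularity lemma, weighted form; see [24].) Given $J$ symmetric functions $\Omega^2\to[0,1]$, every bipartition of $\Omega$ has a refinement into at most $M_0(J,\theta)$ cells with the following property. With probability at least $1-\theta$, the cells $W,W'$ of two independent random points form a *regular* pair. This means that for each of the functions $f$, with mean $\bar f$ on $W\times W'$, and for all $A\subseteq W$ and $B\subseteq W'$,
$$\Big|\int_{A\times B}(f-\bar f)\,d\omega^2\Big|\le\theta\,\omega(W)\omega(W').$$

**(F4)** [23] For all $s$ and $d>0$ there is $\kappa>0$ such that the following holds for large $N$. If every set of at least $\kappa N$ vertices of an $N$-vertex graph has edge density at least $d$, then the graph has at least $\kappa N^s$ cliques of size $s$.

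For a measure $\sigma$ of total mass at least one, define
$$Q(\sigma)=\max\{w(z,z): z\text{ is a probability distribution and }z\le\sigma\}.$$
The next lemma adapts the sampling results of [4], [7], [17].

**Lemma 7.** *Fix $K\ge1$ and $\epsilon>0$, and let $w:\Omega^2\to[0,1]$ be symmetric.*

*(a) If $1\le\sigma(\Omega)\le K+1$, we can find in polynomial time a distribution $z\le\sigma$ with $w(z,z)\ge Q(\sigma)-4\epsilon$.*

*(b) There is $m_0(K,\epsilon)$ with the following property. Take $m\ge m_0$ independent random points of $\Omega$, not necessarily identically distributed. Let $\lambda$ be the average of their laws and $\hat\lambda$ their empirical distribution. If $t\ge0$ and $1\le\sigma(\Omega)+t\le K+1$, then $|Q(\sigma+t\hat\lambda)-Q(\sigma+t\lambda)|\le\epsilon$ with probability at least $0.99$.*

*Proof.* (a) Write an optimizer $z^*$ as the average of $J=\lceil1/\epsilon\rceil$ copies of itself. We replace the copies one at a time. Let $\bar z$ be the current average. By sampling from $\bar z$, some tuple of $\lceil(K+1)^2/\epsilon^2\rceil$ points has an empirical distribution $e$ with
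$$\sum_v\sigma(v)\,|w(v,e)-w(v,\bar z)|\le\epsilon.$$
Replace the next copy by a distribution $z'\le\sigma$ maximizing the linear function $w(z',e)$. Since $|z'-z^*|\le\sigma$, we have $w(z'-z^*,\bar z)\ge-\epsilon$. So the value drops by at most $2\epsilon/J+2/J^2$. The final average is determined by the $J$ tuples, and we enumerate them.

(b) Let $\omega$ and $\hat\omega$ be the normalizations of $\sigma+t\lambda$ and $\sigma+t\hat\lambda$. Apply (F2) to $\omega$, and put $R=w-\bar w$.

In $C_4(R,\omega)$ and $C_4(R,\hat\omega)$, expand $\lambda$ and $\hat\lambda$ as averages over the $m$ indices. Terms without a repeated index agree in expectation, and the other terms have total weight at most $6/m$. So $\mathbb E\,C_4(R,\hat\omega)\le4\theta+12/m$. Moreover, $\hat\omega(W)$ has mean $\omega(W)$ and variance at most $1/m$ for each part $W$.

Choose $\theta$ small and then $m$ large. With probability $0.99$, both $\|R\|_{\hat\omega}$ and $\Delta=\sum_W|\omega(W)-\hat\omega(W)|$ are then as small as we wish.

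Replacing $w$ by $\bar w$ changes either value of $Q$ by at most $(K+1)^2$ times the corresponding cut norm. For $\bar w$, only the masses of the parts matter. Masses feasible for one bound become feasible for the other after moving mass at most $(K+1)\Delta$ between parts. The claim follows. □

A template $\Theta$ is *$h$-realized* in $G$ if every $\Theta$-graph with at most $h$ vertices agrees with an induced subgraph of $G$ up to an error of $2/h$ in each weight.

**Theorem 4.** *For every $\epsilon>0$ there are $M,M'$ such that, for every $h\ge1/\epsilon$, some randomized polynomial-time algorithm does the following. Given $k$ and any graph $G$ with weights in $[0,1]$, it returns with probability at least $\frac23$ a $k$-set $C$ satisfying one of two conditions.*

1) *$w(C)\ge OPT-O(\epsilon)k^2$.*
2) *Some template with $M$ free types, $M'$ bounded types and entries in $[0,1]$ is $h$-realized in $G$ and satisfies*
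$$\frac{2w(C)}{k^2}\ge\operatorname{val}(a)-O(\epsilon),\qquad\frac{2\,OPT}{k^2}\le\operatorname{val}(b)+O(\epsilon).$$

*Proof.* **Constants.** Let $M=\lceil100/\epsilon^2\rceil$, $M'=\max\{M,m_0(M,\epsilon)\}$ and $\phi=\epsilon/(h+1)$.

By (F4) and Ramsey's theorem, there is $\kappa\in(0,1)$ with the following property. Suppose that a large graph has density at least $\epsilon/3$ on every vertex set of relative size at least $\kappa$, and that its edges have $h+1$ colors. Then, for some color, a random $h$-tuple is a clique of that color with probability at least $\kappa$.

Choose $\theta$ sufficiently small in terms of these constants. Then put
$$M_0=M_0(2h+3,\theta),\quad K=\Big\lceil\frac{M_0}{\theta\kappa}\Big\rceil,\quad m=m_0(K,\epsilon),\quad d=\frac1{1000m^2}.$$
Let $r$ be sufficiently large in terms of all of these; below, $o(1)$ refers to $r,k\to\infty$. Fix a graph $\Gamma$ on $[r]$ of density at most $2d$ with $C_4(\mathbf 1_\Gamma-d,\mu_{[r]})=o(1)$. A typical random graph with edge probability $d$ will do. Finally, let $\eta=\min\{1/K,1/h,0.01\}$.

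**The algorithm.** Let $T_0$ be any set of $\lceil\epsilon k\rceil$ vertices, so that $OPT(T_0)\ge OPT-O(\epsilon)k^2$. Suppose that the procedure of Theorem 2 succeeds. If $|S|\le\eta k$, any completion of $T$ satisfies the first condition.

Otherwise draw $x$, condition on $x\in S^r$ as before, and run the sampler. Draw a tuple $U$ of $m$ independent uniform vertices of $\Gamma$. Put $c=|T|/k$, $\nu_U=\frac1m\sum_{u\in U}\nu_u$ and $\sigma=c\mu_T+K\nu_U$. In the event of (iii), $\sigma\le1/k$ everywhere. Lemmas 7(a) and 3 then give a $k$-set $C$ with
$$2w(C)/k^2\ge Q(\sigma)-O(\epsilon).$$

The rest of the proof is analysis only. We assume the event of (iii) and at most ten further events, each failing with probability at most $0.01$.

Let $\hat y$ and $\hat y_U$ be the empirical distributions of $y$ and of $(y_u)_{u\in U}$. By the choice of $d$, we may assume that $U$ consists of distinct, pairwise non-adjacent vertices. Lemma 7(b), applied given $y$, compares $\hat y$ with $\hat y_U$. By (ii), it also applies given $x$, $U$ and $(\nu_u)_{u\in U}$, where it compares $\hat y_U$ with $\nu_U$. Hence we may assume that
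$$2w(C)/k^2\ge Q(c\mu_T+K\hat y)-O(\epsilon).\tag{4}$$

**The template.** Let $\Omega$ be the disjoint union of $T$ and $[r]$, with half of the mass spread uniformly on each side. Put $y_v=v$ for $v\in T$. A pair $u,v\in\Omega$ has *$y$-weight* $w(y_u,y_v)$. A pair in $[r]$ also has *$x$-weight* $w(x_u,x_v)$. Rounding these down to multiples of $1/h$ gives the *$y$-color* and the *$x$-color* of the pair. Apply (F3) to the $y$-weight and the indicators of all colors, where $x$-color indicators vanish outside $[r]^2$.

Independently for each of $M$ free types $i$, let $W_i$ be the cell of a uniform point of $[r]$. Independently for each of $M'$ bounded types $i$, let $W_i$ be the cell of a uniform point of $T$, and put $c_i=c/M'$. Since $\theta$ is small, we may assume that $(W_i,W_j)$ is regular for all types $i\ne j$. We may also assume that every $W_i$ contains at least a $\theta/M_0$ fraction of its side.

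For $i\ne j$, let $Y_{ij}$ be the mean $y$-weight on $W_i\times W_j$. If both types are free, let $X_{ij}$ be the mean $x$-weight. Call a $y$-color or an $x$-color *frequent* if its density on $W_i\times W_j$ is at least $\phi$. Define the entries as follows.

- $w^-_{ij}$ is the least frequent $y$-color.
- $w^+_{ij}$ is the greatest frequent color of either kind.
- $a_{ij}$ is the point of $[w^-_{ij},w^+_{ij}]$ nearest to $Y_{ij}$.
- $b_{ij}=w^+_{ij}$ if both types are free, and $b_{ij}=a_{ij}$ otherwise.

The infrequent colors of each kind have total density at most $\epsilon$. Thus
$$|a_{ij}-Y_{ij}|\le2\epsilon,\qquad\text{and}\qquad b_{ij}\ge X_{ij}-2\epsilon\ \text{ for free }i,j.\tag{5}$$

For the diagonal, choose $W_i'\subseteq W_i$ with $|W_i'|\ge\kappa|W_i|$ maximizing the mean $y$-weight $Y_i$ on $W_i'\times W_i'$. By Markov's inequality, the pairs of $y$-weight at most $Y_i+\epsilon$ have density at least $\epsilon/3$ in every subset of $W_i$ of relative size at least $\kappa$. So there is a $y$-color, at most $Y_i+\epsilon$, in which a random $h$-tuple of $W_i$ is a clique with probability at least $\kappa$. Let all four matrices have this color as their $(i,i)$ entry.

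**The template is $h$-realized.** Let $f$ be the indicator of an $x$-color on $[r]^2$. The $x_u$ are independent and identically distributed, so the expected product of $f$ around a cycle on four distinct indices does not depend on the indices. Hence
$$\mathbb E\,C_4\big((\mathbf 1_\Gamma-d)f,\mu_{[r]}\big)\le C_4(\mathbf 1_\Gamma-d,\mu_{[r]})+O(1/r).$$
By (F1) and Markov's inequality, we may assume that
$$\|(\mathbf 1_\Gamma-d)f\|_{\mu_{[r]}}=o(1)\quad\text{for every }x\text{-color}.\tag{6}$$

Take a $\Theta$-graph with at most $h$ vertices, and map each vertex to an independent uniform point of the cell of its type. For each edge, require that its image have the prescribed weight as its color. Use the $y$-color if the two types are equal or if this $y$-color is frequent. Otherwise use the $x$-color, which is then frequent.

The probability that all requirements hold is the expectation of a product of indicators. Replace the indicators between different types by their densities, one at a time. When all other points are fixed, the remaining factors split into a function of one end times a function of the other. So regularity bounds each error by $\theta$. The probability is therefore at least
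$$\phi^{h^2}\kappa^h-h^2\theta\ge\tfrac12\phi^{h^2}\kappa^h.$$

Now require in addition that each pair using an $x$-color be an edge of $\Gamma$. By (6), the same replacement argument substitutes $df$ for $\mathbf 1_\Gamma f$ at a cost of $o(1)$. The probability remains at least $\frac12(d\phi)^{h^2}\kappa^h-o(1)$, while two points coincide with probability $o(1)$.

Hence some injective map meets all requirements. Compose it with $y$, which is injective on $\Omega$. By (i), each resulting weight is within $1/h+\eta\le2/h$ of the prescribed one.

**The value of $b$.** Put $z_i=c/M'$ for bounded types and $z_i=(1-c)/M$ for free types. Let $Z$ be the sum over $i\ne j$ of $z_iz_jX_{ij}$ for pairs of free types, and of $z_iz_jY_{ij}$ for the other pairs. By (5), $\operatorname{val}(b)\ge Z-2\epsilon$.

Over the choice of the cells, the mean of $Z$ is at least
$$c^2w(\mu_T,\mu_T)+2(1-c)\operatorname*{avg}_u\ell(y_u)+(1-c)^2\operatorname*{avg}_{u,v}w(x_u,x_v)-\frac1M.$$
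By (i) and the law of large numbers for $x$, we may assume that this is at least $2w(T\cup S)/k^2-O(\epsilon)$.

Changing the cell $W_i$ changes $Z$ by at most $2z_i$. By the Efron–Stein inequality, the variance of $Z$ is at most $\sum z_i^2\le1/M$. By Chebyshev's inequality, we may thus assume that $\operatorname{val}(b)\ge2OPT/k^2-O(\epsilon)$.

**The value of $a$.** For a free type $i$, let $\zeta_i$ be the image under $y$ of the uniform distribution on $W_i'$. Then $\zeta_i\le K\hat y$. For a bounded type, let $\zeta_i=\mu_{W_i}$.

By (5), regularity and $\theta\le\epsilon\kappa^2$, we have $a_{ij}\le w(\zeta_i,\zeta_j)+3\epsilon$ for $i\neq j$. The same holds for a free type $i=j$, by the choice of the diagonal. The diagonal entries of the bounded types contribute at most $1/M'$ to any feasible value. So for $z$ attaining $\operatorname{val}(a)$,
$$\operatorname{val}(a)\le\sum_{i,j}z_iz_j\,w(\zeta_i,\zeta_j)+O(\epsilon).\tag{7}$$

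The bounded part of this mixture is concentrated on the sampled cells, and we must spread it over $T$. Condition on $x$, $y$ and the free cells. Apply Lemma 7(b), with $M$ in the role of $K$, to the space whose points are the $M$ free distributions $\zeta_i$ and the distributions $\mu_W$ for all cells $W\subseteq T$. The fixed measure has mass one at each free point, $t=c$, and the random points are the $M'$ bounded cells.

We may thus assume that the sum in (7) is, up to a loss of $\epsilon$, achieved by a mixture that gives each $\mu_W$ a coefficient of at most $c|W|/|T|$. As a distribution on $V$, such a mixture is bounded by $c\mu_T+K\hat y$. Therefore
$$\operatorname{val}(a)\le Q(c\mu_T+K\hat y)+O(\epsilon).$$
Together with (4), this gives the second condition.

One run succeeds with probability $n^{-O(1)}$. Both conditions are preserved when $C$ is replaced by a heavier set, so repetition finishes the proof. □

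The numbers of types in Theorem 4 do not depend on $h$. This lets us pass to a limit.

**Theorem 5.** *For every scale-invariant hereditary class $\mathcal C$ of metric graphs and every $\epsilon>0$, $\mathcal C$-WD$k$S has a randomized polynomial-time $(\tau(\mathcal C)-\epsilon)$-approximation algorithm.*

*Proof.* Write $\tau=\tau(\mathcal C)$. The input satisfies the triangle inequality up to an additive error of $3OPT/n^3$. In the proof of Lemma 2, this adds only $O(OPT/n^3)$ to $\lambda$, so the lemma still applies.

Normalize, and put $G'=G[V\setminus T_0]$, $k'=k-|T_0|$ and $\epsilon'=\epsilon/K_0$. The weights of $G'$ lie in $[0,1]$. Since $\mathcal C$ is hereditary and scale-invariant, they are within $k^2/n^3\le1/n$ of those of a member of $\mathcal C$.

Take $M,M'$ from Theorem 4 for $\epsilon'$, and consider the templates with these numbers of types and entries in $[0,1]$. They form a compact set. On this set $\operatorname{val}(a)$ and $\operatorname{val}(b)$ are continuous, because mass exceeding a capacity can be moved to a free type.

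We claim that the following holds for all large $h$. If every $\Theta$-graph on at most $h$ vertices is within $3/h$ of a member of $\mathcal C$, then
$$\operatorname{val}(a)\ge\tau\operatorname{val}(b)-\epsilon'.\tag{8}$$
Otherwise, a sequence of counterexamples with $h\to\infty$ has a convergent subsequence. Its limit belongs to $\mathcal C$ and satisfies $\operatorname{val}(a)\le\tau\operatorname{val}(b)-\epsilon'$. This contradicts the definition of $\tau$.

Fix such an $h$, assume $n\ge h$, and apply Theorem 4 to $(G',k')$. Every template of the above form that is $h$-realized in $G'$ satisfies (8). Let $C$ be the returned set, and let $C^*$ be an optimal completion of $T_0$. Under either condition of Theorem 4,
$$w(C)\ge\tau\,w(C^*)-O(\epsilon')k^2\ge\tau\,w(C^*)-O(\epsilon)OPT.$$

It remains to compare the edges to $T_0$. Sum the triangle inequality $w(t,u)\le w(t,v)+w(u,v)$ over $t\in T_0$, $u\in C^*$ and $v\in C$. Allowing for the input error, we get
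$$w(T_0,C^*)-w(T_0,C)\le\frac{|T_0|}{k'}\,w(C^*,C)+O(OPT/n).$$
By averaging over $k$-subsets, $w(C^*,C)\le2w(C^*\cup C)=O(OPT)$. So the right side is $O(\epsilon)OPT$, and
$$w(T_0\cup C)\ge\tau\,OPT(T_0)-O(\epsilon)OPT\ge(\tau-O(\epsilon))\,OPT.$$
Rescaling $\epsilon$ proves the theorem. □

Theorems 1(b) and 5 yield our main result.

**Corollary 2.** *Assume randomized Almost-ETH. For every scale-invariant hereditary class $\mathcal C$ of metric graphs, the supremum of the ratios in $[0,1]$ achievable for $\mathcal C$-WD$k$S in randomized polynomial time is $\tau(\mathcal C)$.*

## VI. CONCLUDING REMARKS

Under randomized Almost-ETH, we have determined the approximation threshold of WD$k$S for all scale-invariant hereditary classes of metric graphs, with weights given up to an inverse-polynomial error. We have done the same for all classes defined by homogeneous linear inequalities. The algorithms themselves need no complexity assumption.

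The exponents in our running times are very large, and the parameter $h$ in Theorem 5 comes from compactness, with no explicit bound. Efficient or deterministic versions would be of interest. Theorem 5 uses the ordinary triangle inequality to control the edges to $T_0$, so for $\beta>1$ we leave open the case of hereditary classes that are not defined by linear inequalities. Finally, the formula for $\tau(\mathcal C)$ turns the approximability of dispersion in a given normed space into a question about its finite subsets. It would be worthwhile to evaluate it for spaces such as matrices under the trace norm.
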